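# Recovering Spike-and-Slab Weights Beyond the ℓ₁ Phase Transition on Any Dictionary with Robust Spark

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic relevance determination (ARD) suggests that regularization adapted to the dictionary should withstand correlations that defeat the Lasso. We prove a quantitative form of this principle for independent weights that are standard normal with a known, fixed probability $\rho$ and zero otherwise. Let

$$\delta(\rho)=\rho+c_0\rho\ln\Big(1+\frac{1-\rho}{c_0\rho}\Big),\qquad c_0=\sqrt{2/(\pi e)}\approx0.484 .$$

First, on every dictionary with $m$ features and bounded signal-to-noise ratio per feature, a polynomial-time estimator has prediction risk at most $(\delta(\rho)+\varepsilon)m$ times the noise variance. No incoherence or eigenvalue condition is needed. For small $\rho$, no estimator can improve this dictionary-independent bound by more than a factor of 1.14. Second, without noise, the weights are recovered exactly with high probability if every set of $(\delta(\rho)+\varepsilon)m$ features has smallest singular value at least a fixed fraction $1/\kappa$ of the dictionary's norm. This threshold does not depend on $\kappa$, and for every $\rho$ it is strictly below the number of measurements that $\ell_1$ minimization needs on a Gaussian dictionary. The running times are polynomials of fixed degree in the dimensions, but their constants grow exponentially with the signal-to-noise ratio and doubly exponentially with $\kappa$. The algorithms are therefore not practical.

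## 1 Introduction

We study the linear model

$$y=\Phi x+\xi, \tag{1}$$

where $\Phi\in\mathbb R^{n\times m}$ is a deterministic dictionary with columns $\phi_i$ and $\xi\sim\mathcal N(0,\lambda I)$. The weights $x_i$ are independent draws from a known prior $p$ with second moment at most one. Our main example is the spike-and-slab prior $p_\rho$, under which a weight is standard normal with probability $\rho\in(0,1)$ and zero otherwise. This is the ARD prior $\mathcal N(0,\mathrm{diag}[\gamma])$ [15, 20] with random binary hyperparameters. We keep $\rho$ fixed, so a constant fraction of the features is relevant.

Wipf and Nagarajan [23] showed that ARD amounts to a penalty that couples the weights and depends on $\Phi$. They closed by asking what the best regularizer is once such dependence is allowed. Later work found advantages for widely scaled weights [24] and clustered dictionaries [22]. We pursue the quantitative question behind theirs: how well can an efficient, dictionary-dependent method do on *all* dictionaries? Existing theory leaves two gaps.

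The first is that sharp guarantees concern random or pseudorandom dictionaries. With independent Gaussian entries and no noise, $\ell_1$ minimization succeeds when $n/m$ exceeds the Donoho–Tanner threshold $\delta_1(\rho)$ [1, 9]. Bayesian approximate message passing (AMP) reaches a smaller threshold $\delta_G(\rho)$ [3, 13], widely believed to be the best possible in polynomial time on that ensemble. The analysis extends to rotationally invariant matrices [17] and to nearly deterministic ones with generic singular vectors [10], but not to arbitrary correlations.

The second is that guarantees for general dictionaries degrade with the conditioning. Restricted isometry arguments [5] tolerate a sparsity that shrinks as the restricted condition number grows. The classical results for random signals need low coherence and lose a logarithm [4]. Without such assumptions, the Lasso's risk bound grows with the signal-to-noise ratio [8], and factorial penalties in general have correspondingly poor local minima [26]. For worst-case sparse least squares, there is a conditional hardness result for improving the dependence on the condition number [14]. Closest to our setting, Chandrasekaran, Meka and Stavropoulos [6] treat arbitrary designs with random support. Their error bound is polynomial in the sparsity and is vacuous when the sparsity is proportional to $n$.

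This paper obtains bounds of the first kind for dictionaries of the second kind. The AMP threshold is the largest number of degrees of freedom that the scalar Bayes estimator can have under *Gaussian* noise. Let $\Delta(p)$ be the same quantity with non-Gaussian noise allowed. Section 2 proves that $\Delta(p_\rho)\le\delta(\rho)$, and that prediction risk $\lambda m(\Delta(p)+\varepsilon)$ is attainable on every dictionary with bounded column norms. Section 3 converts this into exact recovery under a robust spark condition. Section 4 compares the thresholds. In both theorems, the bound on the column norms or on the conditioning affects the running time but not the risk or the threshold.

## 2 Estimation via Response Curves

For fixed hyperparameters, the ARD estimate of $x_i$ responds to a shift of $y$ along $\phi_i$ with slope $\gamma_i\phi_i^T(\lambda I+\Phi\,\mathrm{diag}[\gamma]\,\Phi^T)^{-1}\phi_i$. These slopes sum to the effective number of parameters [15]. Our estimator measures its own nonlinear response to such shifts and uses the resulting curves to correct itself.

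Measuring degrees of freedom by perturbation goes back to Stein [19] and Ye [25]. Repeatedly correcting a predictor under a squared-error potential is the method of multicalibration [12], and our use of the minimax theorem follows Hart's proof of calibration, reported in [11].

### 2.1 Worst-Case Degrees of Freedom

Let $X\sim p$ and $Z=Z_0+\zeta$, where $Z_0$ takes finitely many values, $\zeta\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, and $X,Z_0,\zeta$ are independent. With $\eta(u)=\mathrm E[X\mid X+Z=u]$, define

$$\mathrm{df}(Z)=\sigma^{-2}\,\mathrm E[\eta(X+Z)\,\zeta],\qquad \Delta(p)=\sup_Z\mathrm{df}(Z). \tag{2}$$

By Stein's identity, $\mathrm{df}(Z)$ is the mean slope of $\eta$. If $Z_0=0$, it equals $\sigma^{-2}\mathrm E(X-\eta)^2$, and for $p=p_\rho$ the supremum of this over $\sigma$ is $\delta_G(\rho)$.

**Lemma 1.** $\Delta(p_\rho)\le\delta(\rho)\le1$.

*Proof.* Let $G$ be an independent standard normal with density $g$. Let $q_0$ and $q_1=g*q_0$ be the densities of $Z$ and $G+Z$. Then $X+Z$ has density $f=(1-\rho)q_0+\rho q_1$. Since $vg(v)=-g'(v)$, we have $\eta f=-\rho q_1'$. Similarly, $\sigma^{-2}\mathrm E[\zeta\mid X+Z]=-f'/f$.

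Write $\ln f=\ln(\rho q_1)+\ell$, where $\ell=\ln\big(1+\frac{1-\rho}{\rho}\frac{q_0}{q_1}\big)$ is nonnegative and bounded. Integrating by parts,

$$\mathrm{df}(Z)=\rho\int\frac{q_1'f'}{f}=\rho\int\frac{q_1'^2}{q_1}-\rho\int q_1''\,\ell .$$

The first integral on the right equals $\mathrm E\big[\mathrm E[G\mid G+Z]^2\big]\le1$. For the second, note that

$$-q_1''(u)\le w(u):=\int_{-1}^1(1-v^2)\,g(v)\,q_0(u-v)\,dv .$$

Here $0\le w\le q_1$ and $\int w=2g(1)=c_0$. Jensen's inequality for the density $w/c_0$ gives

$$\int w\ell\le c_0\ln\Big(1+\frac{1-\rho}{c_0\rho}\int\frac{wq_0}{q_1}\Big)\le c_0\ln\Big(1+\frac{1-\rho}{c_0\rho}\Big).$$

Finally, $\delta(\rho)\le1$ follows from $\ln(1+v)\le v$. ∎

### 2.2 Algorithm Derivation

Rescale so that $\lambda=1$, and suppose $\|\phi_i\|\le M$ for all $i$, with $M\ge1$. In this section $C$ denotes absolute constants, and $[\cdot]_a$ denotes clipping to $[-a,a]$. For $\varepsilon\le1/2$, put $K=\lceil M^2/\varepsilon^2\rceil$ and

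$$T=K^3,\quad\alpha=\frac1{\varepsilon T},\quad h=K^{-9},\quad L=K^{17},\quad\theta=K^{-19},\quad N=K^{40}.$$

A response curve is sampled at $L$ points with spacing $h$, indexed by $W=\{0,\dots,L-1\}$.

We first construct a rule that maps a curve to a correction. It must work without knowing where on the curve the value $x_i=0$ lies. Let $X\sim p$ and $\zeta\sim\mathcal N(0,M^{-2})$ be independent, and set

$$s=M^2\zeta,\qquad J=\lfloor(X+\zeta)/h\rfloor,\qquad\tilde s=[M^2(hJ-X)]_K. \tag{3}$$

Since $|hJ-X-\zeta|\le h$ and $(|s|-K)_+\le s^2/(4K)$, whatever the law of $X$ we have

$$\|\tilde s-s\|_{L^2}\le hM^2+M^2/K\le2\varepsilon^2. \tag{4}$$

For $B\in[-K^2,K^2]^W$, $d\in[-K,K]^W$ and an integer offset $z$, let $R=J+z$ and define the payoff

$$\Pi(B,d,z)=\begin{cases}(X-B_R)\,d_R-B_R\,\tilde s,&R\in W,\\ K|X|,&R\notin W.\end{cases} \tag{5}$$

Its randomness enters only through $(X,J)$.

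**Lemma 2.** There is a Lipschitz map $\psi:[-K^2,K^2]^W\to[-K,K]^W$, depending only on $(p,M,\varepsilon)$, such that for every $B$ and every $z\in W$,

$$\mathrm E\,\Pi(B,\psi(B),z)\ge-\Delta(p)-C\varepsilon^2 .$$

*Proof.* Fix $B$. The expected payoff is affine in $d$. By the minimax theorem, it suffices to find a good $d$ for each *random* offset $z\in W$ independent of $(X,\zeta)$.

Take $d_w=-\mathrm E[\tilde s\mid R=w]$. The terms containing $B$ then cancel in expectation. Writing $\eta_R=\mathrm E[X\mid R]$, we get

$$\mathrm E\,\Pi\ge-\mathrm E\big[X\,\mathrm E[\tilde s\mid R]\big]=-\mathrm E[\eta_R\,\tilde s].$$

Let $u=X+\zeta+hz$, so that $R=\lfloor u/h\rfloor$. Let $f$ be the density of $u$ and $\eta(u)=\mathrm E[X\mid u]$. On the cell $I_w=[wh,(w+1)h)$, the smooth function $F=(\eta-\eta_w)f$ has integral zero, so it vanishes somewhere. Differentiating the Gaussian density of $\zeta$ gives

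$$\int_{I_w}|F|\le h\int_{I_w}|F'|\le h\,\mathrm E\big[|X-\eta_w|\,|s|\,;\,R=w\big].$$

Summing over all integers $w$ and applying Cauchy–Schwarz gives $\mathrm E|\eta-\eta_R|\le hM$. With (2) and (4),

$$\mathrm E[\eta_R\tilde s]\le\mathrm E[\eta s]+2\varepsilon^2+KhM\le\Delta(p)+C\varepsilon^2 .$$

So a suitable $d$ exists for each $B$. Choose one at each point of the grid with spacing $K^{-2}$, and interpolate multilinearly. The result is Lipschitz. Moving $B$ within a grid cell changes the payoff by at most $2/K\le2\varepsilon^2$, so the bound persists. ∎

The rule $\psi$ is a finite table whose entries solve linear programs not involving $\Phi$. We now define randomized estimators $A_0,\dots,A_T$. Let $A_0(y)=0$, and compute $A_{t+1}(y)$ as follows, with all random choices independent.

**Step 1:** For each feature $i$, draw an anchor $U_i$ uniformly from $W$.

**Step 2:** For each $i$ and each $l=1,\dots,N$, draw a label $w_i^l$ that is blank with probability $1-\theta$ and otherwise uniform on $W$. Set $v_i^l=h(w_i^l-U_i)$, or $v_i^l=0$ if the label is blank.

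**Step 3:** Compute $a^l=A_t(y+\Phi v^l)$ for each $l$, and let $\bar a=N^{-1}\sum_l(a^l-v^l)$.

**Step 4:** Form the curves and corrections

$$\hat B_{i,w}=\frac{L}{\theta N}\sum_l a_i^l\,\mathbf 1\{w_i^l=w\},\qquad B_{i,w}=[\hat B_{i,w}]_{K^2},\qquad d_i=\psi(B_i)_{U_i}.$$

**Step 5:** With $c=\bar a+\alpha d$, return $c+\alpha\Phi^T(I+\alpha\Phi\Phi^T)^{-1}(y-\Phi c)$.

Step 5 is the posterior mean under the prior $\mathcal N(c,\alpha I)$. Let $V^{(t)}$ be a sum of $T-t$ independent copies of $v^1$, each with its own anchors. The final estimator is

$$\hat x(y)=\frac1T\sum_{t=1}^T\big(A_t(y+\Phi V^{(t)})-V^{(t)}\big). \tag{6}$$

### 2.3 Global Risk Analysis

**Theorem 1.** Let $p$ have second moment at most one and $\Delta(p)\le1$. Let $M\ge1$ and $0<\varepsilon\le1/2$. There is a randomized estimator such that, for every dictionary with $\max_i\|\phi_i\|\le M\sqrt\lambda$,

$$\mathrm E\|\Phi(\hat x-x)\|^2\le\lambda m\,(\Delta(p)+\varepsilon).$$

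Given a table depending only on $(p,M,\varepsilon)$, it uses $O((m+n)^3)+e^{\mathrm{poly}(M/\varepsilon)}(m+n)^2$ arithmetic operations. For each outcome of its random choices, it is Lipschitz in $y/\sqrt\lambda$ with a constant depending only on $(p,M,\varepsilon)$.

If $\Delta(p)>1$, least squares already meets the risk bound.

We analyze $A_t$ on the perturbed signal $x^{(t)}=x+V^{(t)}$. The coordinates of $V^{(t)}$ are independent and centered, with

$$\Pr(V_i^{(t)}\ne0)\le T\theta=K^{-16},\qquad\mathrm E(V_i^{(t)})^2\le T\theta(Lh)^2=1. \tag{7}$$

Writing $a_t=A_t(\Phi x^{(t)}+\xi)$, define the estimation error, prediction error and degrees of freedom by

$$E_t=\mathrm E\|x^{(t)}-a_t\|^2,\qquad P_t=\mathrm E\|\Phi(x^{(t)}-a_t)\|^2,\qquad D_t=\mathrm E\langle\Phi a_t,\xi\rangle .$$

Consider a run of $A_{t+1}$ on the signal $x'=x^{(t+1)}$. Each $x'+v^l$ is distributed as $x^{(t)}$ and is independent of $\xi$. Hence

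$$\mathrm E\|x'-\bar a\|^2\le E_t,\qquad\mathrm E\langle\Phi\bar a,\xi\rangle=D_t. \tag{8}$$

The next lemma says that any degrees of freedom beyond $m\Delta(p)$ make $d$ point toward the signal.

**Lemma 3.** In this run, $\mathrm E\langle x'-\bar a,d\rangle\ge D_t-m\Delta(p)-C\varepsilon^2(m+E_t)$.

*Proof.* Let $\mu_i^2=1+\mathrm E(a_i^1)^2$. By (7), $\sum_i\mu_i^2\le C(m+E_t)$. By (8), it therefore suffices to show for each $i$ that

$$\mathrm E\big[(x_i'-\bar a_i)d_i-\bar a_i\,\phi_i^T\xi\big]\ge-\Delta(p)-C\varepsilon^2\mu_i^2. \tag{9}$$

*(a) The curve nearly passes through the current estimate.* Condition on $(x',\xi,U)$, so that the $N$ calls are independent and identically distributed. Let $b$ and $\beta$ be the first and second conditional moments of $a_i^1$ given also that $w_i^1$ is blank. Then $\mathrm Eb^2\le\mathrm E\beta\le2\mu_i^2$.

The label $U_i$ produces the same shift as a blank, namely zero. So $\hat B_{i,U_i}$ has conditional mean $b$ and conditional variance at most $\beta L/(\theta N)=\beta K^{-4}$.

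The conditional mean of $\bar a_i$ differs from $b$ by the conditional mean of $(a_i^1-v_i^1-b)\mathbf 1\{w_i^1\text{ not blank}\}$. By Cauchy–Schwarz, this difference has $L^2$ norm at most $C\mu_i\sqrt\theta$. The expected conditional variance of $\bar a_i$ is at most $C\mu_i^2/N$. Thus $\|\bar a_i-\hat B_{i,U_i}\|_{L^2}\le C\mu_iK^{-2}$. Clipping a number $v$ at level $K^2$ moves it by at most $v^2/K^2$, so

$$\mathrm E|\bar a_i-B_{i,U_i}|\le C\mu_i^2K^{-2}. \tag{10}$$

*(b) Reduction to the payoff.* Since $\|\phi_i\|\le M$, we may write $\xi=\xi'+\zeta\phi_i$ with independent

$$\zeta\sim\mathcal N(0,M^{-2}),\qquad\xi'\sim\mathcal N(0,I-M^{-2}\phi_i\phi_i^T).$$

Define $s,J,\tilde s$ by (3) with $X=x_i'$. Then $\mathrm E[s\mid\xi]=\phi_i^T\xi$. The algorithm sees $\zeta$ only through $\xi$, so $\mathrm E[\bar a_i\phi_i^T\xi]=\mathrm E[\bar a_is]$.

Put $z=U_i-J$, so that $R=U_i$, and let $\Pi=\Pi(B_i,\psi(B_i),z)$. Then

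$$(x_i'-\bar a_i)d_i-\bar a_is=\Pi+(B_{i,U_i}-\bar a_i)(d_i+\tilde s)-\bar a_i(s-\tilde s).$$

By (4), (10) and $|d_i+\tilde s|\le2K$, the left side of (9) is at least $\mathrm E\,\Pi-C\varepsilon^2\mu_i^2$.

*(c) The curve is nearly independent of the weight.* Write $x_i'+\zeta=h(J+\omega)$ with $\omega\in[0,1)$. A call with label $w_i^l=w\in W$ receives the input

$$\xi'+\sum_{j\ne i}(x_j'+v_j^l)\phi_j+h(\omega+w-z)\,\phi_i .$$

Only such calls enter $B_i$. Hence $B_i$ is a function of $(\omega,z,\Omega)$, where $\Omega$ consists of $\xi'$, the weights and anchors of the other features, all labels, and the internal randomness of the calls. Moreover, $\Omega$ is independent of $(x_i',J,\omega,z)$.

Compare the law of $(x_i',J,\omega,z)$ with an ideal law. In the ideal law, $(X,J)$ is as in Lemma 2, $\omega$ is uniform on $[0,1)$, $z$ is uniform on $W$, and these three are independent. Conditioning on $(\omega,z,\Omega)$ then fixes $B_i$ without affecting $(X,J)$. So Lemma 2 gives $\mathrm E\,\Pi\ge-\Delta(p)-C\varepsilon^2$ under the ideal law.

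We pass from the actual law to the ideal one by three changes, each small in total variation.

- Replacing $x_i'$ by $x_i$ costs at most $K^{-16}$, by (7).
- Given the other variables, $z$ is uniform on $W-J$. Making it uniform on $W$ costs at most $\mathrm E|J|/L\le3/(hL)$.
- Making $\omega$ independent and uniform replaces the Gaussian density of $X+\zeta$ given $X$ by its cell averages. This costs at most $h$ times the $L^1$ norm of the density's derivative, hence at most $hM$.

The total is at most $CK^{-8}$. Since $|\Pi|\le K|X|+2K^3$, the payoff has $L^2$ norm at most $CK^3$ under both laws. By coupling and Cauchy–Schwarz, its two expectations differ by at most $CK^3\cdot K^{-4}\le C\varepsilon^2$. This proves (9). ∎

*Proof of Theorem 1.* The output $a^+$ of Step 5 satisfies $a^+-c=\alpha\Phi^T(y-\Phi a^+)$. With $e=x'-a^+$, this gives

$$\|x'-c\|^2\ge\|e\|^2+2\alpha\big(\|\Phi e\|^2+\langle\Phi e,\xi\rangle\big).$$

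Since $\alpha K^2\le\varepsilon$, we also have

$$\|x'-c\|^2\le\|x'-\bar a\|^2-2\alpha\langle x'-\bar a,d\rangle+\alpha\varepsilon m .$$

Let $\Psi_t=m+E_t-2\alpha D_t$. Because $x^{(t)}$ is independent of $\xi$ and $\mathrm E\|\Phi^T\xi\|^2\le M^2m$,

$$2|D_t|\le2M\sqrt{mE_t}\le M(m+E_t).$$

As $\alpha M\le1/2$, it follows that $\Psi_t\ge(m+E_t)/2$. Also $\Psi_0\le3m$. Taking expectations in the first two displays and applying (8) and Lemma 3 yields

$$\Psi_{t+1}+2\alpha P_{t+1}\le(1+C\alpha\varepsilon^2)\Psi_t+2\alpha m(\Delta(p)+\varepsilon). \tag{11}$$

Dropping $P_{t+1}$ and iterating, with $\alpha T=1/\varepsilon$, gives $\Psi_t\le Cm/\varepsilon$ for all $t\le T$. Summing (11) over $t$ then gives

$$\frac1T\sum_{t=1}^TP_t\le m(\Delta(p)+C\varepsilon).$$

By convexity, this bounds the risk of (6). Running the algorithm with $\varepsilon/C$ gives the stated bound.

There are at most $2TN^T$ calls. After one matrix inversion, each costs $e^{\mathrm{poly}(K)}(m+n)^2$ operations apart from its subcalls.

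The Lipschitz claim follows by induction on $t$. Each $d_i$ is a Lipschitz function of $(a_i^1,\dots,a_i^N)$ alone, and Step 5 has Lipschitz constants at most $1$ in $c$ and $\sqrt\alpha$ in $y$. ∎

## 3 From Prediction to Exact Recovery

Now let $y=\Phi x$. Say that $\Phi$ is *$(r,\kappa)$-robust* if every $r$-sparse vector $u$ satisfies $\|\mathcal Pu\|\ge\|u\|/\kappa$, where $\mathcal P$ is the orthogonal projector onto the row space of $\Phi$.

This holds whenever every $r$ columns have smallest singular value at least $\|\Phi\|/\kappa$. Every dictionary with spark greater than $r$ is $(r,\kappa)$-robust for some $\kappa$. As an example, take independent Gaussian rows with a covariance of bounded condition number, and fix $n/m$ and $r/n<1$. The singular value bounds of [7] and a union bound give a constant $\kappa$ with high probability. In that case $r$ is essentially the number of measurements.

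**Theorem 2.** Fix $\rho\in(0,1)$, $\varepsilon>0$ and $\kappa\ge1$. There are a constant $C_*=C_*(\rho,\varepsilon,\kappa)$ and a randomized algorithm with the following property. If $\Phi$ is $(r,\kappa)$-robust with

$$(\delta(\rho)+\varepsilon)\,m\le r\le n\le m,$$

and the $x_i$ are independent with law $p_\rho$, then the algorithm recovers $x$ exactly from $(\Phi,\Phi x)$ with probability at least $1-C_*/m$. It uses at most $C_*m^4$ arithmetic operations and one weighted $\ell_1$ minimization.

The estimator of Theorem 1 need not be sparse or close to $x$, so we extract the support from its Jacobian. Denoiser Jacobians have been observed to act like projections onto signal subspaces [16], and testing features against a subspace is the idea behind MUSIC [18]. Averaging over noise levels turns this picture into a proof.

### 3.1 The Relevance Matrix

By whitening, assume $\Phi\Phi^T=I$. Then $\|\phi_i\|\le1$ and $\|\Phi u\|=\|\mathcal Pu\|$. Write $\delta=\delta(\rho)$, and let $S$ be the support of $x$.

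For $\sigma\le1$, let $\hat x_\sigma$ be the estimator of Theorem 1 with $\lambda=\sigma^2$, $M=1/\sigma$ and accuracy $\varepsilon/8$. We add artificial noise $\xi\sim\mathcal N(0,I)$ and define

$$e_\sigma=\frac{\Phi\hat x_\sigma(y+\sigma\xi)-y}{\sigma},\qquad H_\sigma=\mathrm E[e_\sigma\xi^T\mid x],\qquad H=\frac1Q\sum_{j=1}^QH_{2^{-j}} .$$

The next lemma does not use robustness.

**Lemma 4.** $\ \mathrm E\|H\|_F^2\le(\delta+\varepsilon/8)m\ $ and $\ \mathrm E\sum_{i\in S}\|(I-H)\phi_i\|^2\le33m/Q$.

*Proof.* Bessel's inequality gives $\|H_\sigma\|_F^2\le\mathrm E[\|e_\sigma\|^2\mid x]$. The first claim now follows from Theorem 1, Lemma 1 and convexity.

For the second, let $F_\sigma(x)=\mathrm E[\xi-e_\sigma\mid x]$. The vector $\xi-e_\sigma$ depends on $(x,\xi)$ only through $\Phi x+\sigma\xi$. Hence $F_\sigma$ is a Gaussian smoothing of a Lipschitz map, and

$$\sigma\,\partial_iF_\sigma=(I-H_\sigma)\phi_i .$$

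Its first and second derivatives are Hermite coefficients of $\xi-e_\sigma$, divided by $\sigma$ and $\sigma^2$ and composed with $\Phi$. We have $\|\Phi\|=1$ and $\mathrm E\|\xi-e_\sigma\|^2\le6m$. Bessel's inequality therefore gives, in Frobenius norms,

$$\mathrm E\|F_\sigma\|^2\le6m,\qquad\mathrm E\|\nabla F_\sigma\|^2\le6m/\sigma^2,\qquad\mathrm E\|\nabla^2F_\sigma\|^2\le12m/\sigma^4 .$$

Given $S$, the vector $x_S$ is standard normal. Let $\mathcal L=\sum_{i\in S}(x_i\partial_i-\partial_i^2)$. Gaussian integration by parts and Bochner's identity [2] state that

$$\mathrm E\sum_{i\in S}\langle\partial_iF,\partial_i\tilde F\rangle=\mathrm E\langle\mathcal LF,\tilde F\rangle,\qquad\mathrm E\|\mathcal LF\|^2=\mathrm E\|\nabla_SF\|^2+\mathrm E\|\nabla_S^2F\|^2 .$$

Thus, for $\sigma'\le\sigma\le1$,

$$\mathrm E\sum_{i\in S}\big\langle(I-H_\sigma)\phi_i,(I-H_{\sigma'})\phi_i\big\rangle\le\sigma\sigma'\cdot\frac{\sqrt{18m}}{\sigma^2}\cdot\sqrt{6m}\le11m\,\frac{\sigma'}{\sigma}.$$

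Average over all pairs of scales, using $\sum_{j,j'\le Q}2^{-|j-j'|}\le3Q$. ∎

So $H$ nearly fixes most relevant features, while its Frobenius norm prevents it from fixing many more than $\delta m$ independent directions.

### 3.2 Pruning and a Final ℓ₁ Step

Set

$$\tau=\frac{\varepsilon}{20\kappa},\qquad\beta=\frac{\varepsilon}{20(1+\kappa)^2},\qquad Q=\Big\lceil\frac{66}{\beta^3\tau^2}\Big\rceil .$$

The algorithm estimates each $H_{2^{-j}}$ from $m^2$ independent samples of $e_\sigma\xi^T$ and averages the estimates to get $\hat H$. It then selects

$$\mathcal T=\{i:\|(I-\hat H)\phi_i\|\le\tau\}$$

and returns a solution of

$$\min_u\sum_{i\notin\mathcal T}|u_i|\quad\text{s.t.}\quad\Phi u=y. \tag{12}$$

*Proof of Theorem 2.* The operation count follows from Theorem 1. Constants below depend only on $(\rho,\varepsilon,\kappa)$, and we may assume that $m$ is large.

*Concentration.* By Theorem 1, $e_\sigma$ is Lipschitz in $x$ and in $\xi$. The first property and Bessel's inequality make $x\mapsto H$ Lipschitz in Frobenius norm. The second bounds the operator norm of $H_\sigma=\mathrm E[\nabla_\xi e_\sigma\mid x]$. With $\Lambda_x=\mathrm{diag}[\min(|x_i|,1)]$, both $\|H\|_F$ and $\|(I-H)\Phi\Lambda_x\|_F$ are therefore Lipschitz in $x$.

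The monotone map that carries $\mathcal N(0,1)$ to $p_\rho$ is $(1/\rho)$-Lipschitz. Indeed, where its value $v'$ at $v$ is nonzero, we have $|v'|\le|v|$ and its slope is $g(v)/(\rho g(v'))$. By the Gaussian Poincaré inequality [2], both functions of $x$ have bounded variance.

For an independent copy $\xi'$ of $\xi$, we have $\|e_\sigma(\xi)\|\le\|e_\sigma(\xi')\|+C_*\|\xi-\xi'\|$. Hence $\mathrm E\|e_\sigma\xi^T\|_F^2\le C_*m^2$, and so $\mathrm E\|\hat H-H\|_F^2\le C_*$. Also $\Pr(0<|x_i|\le\beta)\le0.8\beta$. By Lemma 4 and Chebyshev's inequality, with probability at least $1-C_*/m$,

$$\|\hat H\|_F^2\le(\delta+\tfrac\varepsilon4)m,\qquad\|(I-\hat H)\Phi\Lambda_x\|_F^2\le\frac{66m}Q,\qquad\#\{i:0<|x_i|\le\beta\}\le\beta m .$$

We work on this event.

*Few features are selected.* Take $q=\min(|\mathcal T|,r)$ features from $\mathcal T$, and let the columns of $O$ be an orthonormal basis of their span. Robustness gives $\|(I-\hat H)O\|_F\le\kappa\tau\sqrt q$. Therefore

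$$\sqrt q=\|O\|_F\le\|\hat H\|_F+\kappa\tau\sqrt q .$$

Since $\delta+\varepsilon\le1$, this implies $q\le(\delta+\varepsilon/2)m<r$. Hence $|\mathcal T|\le r-\varepsilon m/2$.

*Few relevant features are missed.* Let $S'=S\setminus\mathcal T$. Each $i\in S'$ with $|x_i|>\beta$ contributes at least $\beta^2\tau^2$ to $\|(I-\hat H)\Phi\Lambda_x\|_F^2$. By the choice of $Q$, we get $|S'|\le2\beta m$.

*The last step is exact.* This argument is standard [5, 21]. Let $u$ solve (12) and put $w=u-x$. Optimality gives

$$\|w_{(\mathcal T\cup S')^c}\|_1\le\|w_{S'}\|_1\le\sqrt{2\beta m}\,\|w\| .$$

Let $I$ consist of $\mathcal T\cup S'$ and the positions of the $b=\lfloor\varepsilon m/4\rfloor\ge\varepsilon m/8$ largest remaining entries of $w$. Then $|I|\le r$ and $\|w_{I^c}\|\le\sqrt{2\beta m/b}\,\|w\|$. Since $\Phi w=0$, robustness gives $\|w_I\|\le\kappa\|\Phi w_{I^c}\|\le\kappa\|w_{I^c}\|$. Thus

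$$\|w\|\le(1+\kappa)\sqrt{16\beta/\varepsilon}\,\|w\|=\sqrt{4/5}\,\|w\|,$$

so $w=0$. ∎

## 4 Comparisons

### 4.1 The ℓ₁ Threshold on Gaussian Dictionaries

With $G$ standard normal, the Donoho–Tanner threshold is [1]

$$\delta_1(\rho)=\min_{t\ge0}\ \rho(1+t^2)+(1-\rho)\,\mathrm E(|G|-t)_+^2 .$$

**Lemma 5.** $\delta(\rho)<\delta_1(\rho)$ for every $\rho\in(0,1)$.

*Proof.* The minimizing $t$ is positive, because the objective has negative slope at zero. Put $u=1.6t+t^2/2$. Since $\mathrm E|G|^3<1.6$, Jensen's inequality gives

$$\mathrm E(|G|-t)_+^2=e^{-t^2/2}\,\mathrm E[G^2e^{-t|G|}]\ge e^{-u}.$$

The inequality $\ln v\le u-1+ve^{-u}$ gives

$$\delta(\rho)\le\rho+c_0\rho\,(u-1+e^{-u})+(1-\rho)e^{-u}.$$

It remains to show that $c_0(u-1+e^{-u})<t^2$ for all $t>0$. Both sides vanish at zero, and the left side has derivative $c_0(1-e^{-u})(1.6+t)$. This is less than $2t$: use $1-e^{-u}\le u$ for $t\le0.55$, and $1-e^{-u}\le1$ otherwise. ∎

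For example, $\delta(0.1)\approx0.244$ while $\delta_1(0.1)\approx0.329$. As $\rho\to0$ we have $\delta_1\sim2\rho\ln(1/\rho)$, so $\delta_1/\delta\to2/c_0>4$.

### 4.2 The ℓ₁ Threshold on Correlated Dictionaries

Over the class covered by Theorem 2, $\ell_1$ minimization can fail at arbitrarily small $\rho$. Let $A,A'$ be $n\times4n$ matrices with independent $\mathcal N(0,1/n)$ entries, and put

$$\Phi=[A,\ A+(\rho/8)A'].$$

With high probability, the singular values of $A$ and $A'$ lie in $[1/2,4]$, and $[A,A']$ is a restricted isometry of order $2cm$ for an absolute $c>0$ [5]. Then $\Phi$ is $(\lfloor cm\rflo,O(1/\rho))$-robust, and Theorem 2 applies for every small fixed $\rho$.

Success of $\ell_1$ minimization requires a vector $\nu$ such that $\|\Phi^T\nu\|_\infty\le1$ and $\Phi^T\nu$ matches the signs of $x$ on $S$. The first condition gives $\|\nu\|^2\le16n$. Each pair of twin features carrying weights of opposite sign contributes $4$ to $\|(\rho/8)A'^T\nu\|^2\le4\rho^2n$. So there can be at most $\rho^2n$ such pairs, whereas with high probability there are $(2+o(1))\rho^2n$.

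### 4.3 A Lower Bound for All Estimators

For $\Phi=I$ and $\lambda=\sigma^2$, the Bayes prediction risk is $\lambda m\,\mathrm{df}(\zeta)$. No estimator, efficient or not, can therefore satisfy Theorem 1 for all $M$ with a constant below $\delta_G(\rho)$.

Take $\sigma^2=0.98/\ln(1/\rho)$. Given an observation $u$, the posterior probability of the slab is at most $\frac{\rho}{1-\rho}e^{u^2/(2\sigma^2)}$. As $\rho\to0$, this tends to zero locally uniformly on $|u|<1.4$, and so does the posterior mean. Fatou's lemma gives

$$\liminf_{\rho\to0}\frac{\delta_G(\rho)}{\rho\ln(1/\rho)}\ge\frac{\mathrm E[G^2;\,|G|<1.4]}{0.98}>0.427 .$$

Since $\delta(\rho)\sim c_0\rho\ln(1/\rho)$, we have $\delta_G\le\delta\le1.14\,\delta_G$ for all small $\rho$. In that range, Theorem 1 is within 14% of the best dictionary-independent risk bound. Likewise, the threshold of Theorem 2 is within 14% of what AMP needs on a Gaussian dictionary.

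## 5 Discussion

For spike-and-slab weights, correlations of any bounded severity cost little in risk or in measurements, provided the regularization may depend on the dictionary. This supports the thesis of [23] in a regime where the Lasso can fail outright. Our correction couples all the features, as the ARD prior does. We have not shown that it is the gradient of a penalty, and the theorems make no claim about the classical ARD updates.

The main limitation is the size of the constants. The recursion costs $e^{\mathrm{poly}(M/\varepsilon)}$, and Theorem 2 uses $M=2^Q$, so its constant is doubly exponential in a polynomial of $\kappa/\varepsilon$. The prior must also be known, and the additive error $\varepsilon m$ makes the results useful only for linear sparsity.

Two questions remain. One is whether the response curves can be maintained without recursion, which could make the cost polynomial in the signal-to-noise ratio. The other is whether $\Delta(p_\rho)$ can be lowered to $\delta_G(\rho)$. If it can, every dictionary with robust spark admits efficient recovery at the AMP threshold of the Gaussian ensemble.
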